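# On economical representations of weighted geometric means: Sharp asymptotics and hardness of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the smallest number of second order cones that represents a weighted geometric mean of $m$ variables. For positive integer weights below $2^b$, we show that its worst-case value is $(1+o(1))\max\{b,\,2m,\,mb/\log_2(mb)\}$ as $b\to\infty$, uniformly for $2\le m\le 2^{b-1}$. For fixed $m$ and weights with no common divisor, it is within an additive constant of the binary logarithm of the sum of the weights. When $m$ is part of the input, it is NP-hard to approximate within some constant factor greater than 1, even for polynomially bounded weights. This proves a strengthened form of a conjecture of Blanco and Martínez-Antón.

## 1 Introduction

Consider a vector $\mathbf s=(s_1,\dots,s_m)$ of $m\ge2$ positive integer weights with sum $S$, and the convex cone

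$$\mathcal P(\mathbf s)=\big\{(\mathbf x,y)\in\mathbb R^{m+1}_+ \;\big|\; y^S\le x_1^{s_1}\cdots x_m^{s_m}\big\}.\tag{1}$$

To pass this constraint to a second order cone programming solver, one rewrites it using auxiliary variables and three-dimensional rotated quadratic cones $z^2\le uv$. Let $L(\mathbf s)$ be the smallest number of cones that suffices. All logarithms below are binary.

Morenko, Vinel, Yu, and Krokhmal [8] met this quantity in their work on $p$-norm discrimination. Their "economical" representation gives $L(\mathbf s)\le\lceil\log S\rceil$ for two weights, and for three weights whose sum is a power of two. Zhou, Chen, and Bruck [15] found an equivalent construction for stochastic flow networks. The argument needs exactly two odd exponents at each step, which is no longer guaranteed with more factors.

For general $m$, heuristics, enumeration, and integer programming have been used [2, 3, 7, 13]. Wang [13] showed that, for weights with no common divisor,

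$$\max\{\lceil\log S\rceil,\;m-1\}\le L(\mathbf s)\le(m-1)\lceil\log S\rceil.\tag{2}$$

Blanco and Martínez-Antón [2] conjectured that computing $L(\mathbf s)$ is NP-hard.

We determine how large a minimal representation can be, and show that one is hard to find. Theorem 1 states that, as $b\to\infty$ and uniformly for $2\le m\le2^{b-1}$,

$$\max_{1\le s_1,\dots,s_m<2^b}L(\mathbf s)=(1+o(1))\,\Phi(m,b),\qquad \Phi(m,b)=\max\Big\{b,\;2m,\;\frac{mb}{\log(mb)}\Big\}.\tag{3}$$

Thus neither side of (2) has the right order in general. Up to $\log b$ factors cost asymptotically no more than two, while $m=b$ factors can require about $m^2/(2\log m)$ cones. Theorem 2 proves the conjecture of [2] and rules out a polynomial-time approximation scheme, unless P = NP.

Section 2 derives lower bounds from a random walk associated with a representation. The matching constructions are given in Section 3, and Section 4 contains the hardness result.

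## 2 Minimal representations: A random walk analogy

Let $\boldsymbol\lambda=\mathbf s/S$, and let $\mathcal E=\{\mathbf e_1,\dots,\mathbf e_m\}$ be the set of unit vectors. Following [11, 13], call a finite set $\mathcal M\subset\mathbb R^m$ *mediated* if $\boldsymbol\lambda\in\mathcal M$ and every $a\in\mathcal M$ is the midpoint of two distinct points $a',a''\in\mathcal M\cup\mathcal E$. No point of $\mathcal M$ is extreme in $\operatorname{conv}(\mathcal M\cup\mathcal E)$, so $\mathcal M\subset(\operatorname{conv}\mathcal E)\setminus\mathcal E$. A mediated set gives the following representation of (1):

$$v_a^2\le v_{a'}v_{a''}\quad(a\in\mathcal M),\qquad v_{\mathbf e_i}=x_i,\quad v_{\boldsymbol\lambda}=y,\quad \mathbf v\ge\mathbf 0.\tag{4}$$

These are the representations studied in [2, 13]. Accordingly, we define $L(\mathbf s)$ formally as the smallest cardinality of a mediated set. Proposition 4 below confirms that more general representations are no smaller.

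**Proposition 1 ([13, Theorem 11])** *One has $L(\mathbf s)\ge\log\big(S/\gcd(s_1,\dots,s_m)\big)$.*

Draw arcs from each $a\in\mathcal M$ to $a'$ and $a''$, and consider the walk that follows either arc with probability $1/2$ and stops in $\mathcal E$. No nonempty subset of $\mathcal M$ is closed under the arcs, since its convex hull would have no extreme point. Hence the walk stops almost surely. Its position is a martingale, so from $a$ it ends at $\mathbf e_i$ with probability $a_i$. In particular, the graph determines the points.

Suppose now that $|\mathcal M|=L(\mathbf s)$. Then every node is reachable from $\boldsymbol\lambda$. Define the *flow* of a node or an arc as $S$ times its expected number of visits by the walk started at $\boldsymbol\lambda$. The flow of $\mathbf e_i$ is $s_i$, an arc carries half the flow of its tail, and the flow of a node other than $\boldsymbol\lambda$ is the sum of the flows entering it.

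Put $\kappa(a)=\operatorname{indeg}(a)-1$ for $a\ne\boldsymbol\lambda$, and $\kappa(\boldsymbol\lambda)=\operatorname{indeg}(\boldsymbol\lambda)+1$. These numbers are non-negative, and counting the arcs gives

$$\sum_{a\in\mathcal M\cup\mathcal E}\kappa(a)=L(\mathbf s)-m+2.\tag{5}$$

Call $a$ a *root* if $\kappa(a)\ge1$, and call the arcs that end at roots *exit arcs*. Every other node has exactly one entering arc. By reachability, deleting the exit arcs leaves a forest with one tree for each root. Flow is conserved in each tree:

$$\text{flow of the root}=\sum_{\mathbf e_i\text{ in the tree}}s_i+\text{total flow of the exit arcs starting in the tree}.\tag{6}$$

Say that two positive numbers belong to the same *class* if their ratio is an integer power of two. The class of a node or an arc is that of its flow. All nodes of a tree, and all arcs starting in it, have the same class.

**Proposition 2** *If the weights occupy $\nu$ classes, then $L(\mathbf s)\ge m+\nu-2$.*

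**Proof:** Each of these classes contains a root, so the sum (5) is at least $\nu$. ■

**Proposition 3** *For given $m$ and $N\ge1$, at most $(64N)^N$ vectors $\boldsymbol\lambda$ have $L(\mathbf s)\le N$.*

**Proof:** If $L(\mathbf s)=n$, then $m\le n+1$ by Proposition 2. A minimum mediated set can be numbered in $(n-1)!$ ways with $\boldsymbol\lambda$ first. Each numbering gives a list of $n$ pairs from at most $2n+1$ symbols, and this list determines the numbered points. So at most $(3n^2)^n/(n-1)!\le n(3en)^n$ vectors $\boldsymbol\lambda$ have $L(\mathbf s)=n$. The sum over $n\le N$ is at most $N^2(3eN)^N\le(64N)^N$. ■

A *lift* of $\mathcal P(\mathbf s)$ over a cone $\mathcal K$ is a representation $\mathcal P(\mathbf s)=\pi(\mathcal K\cap\mathcal L)$, where $\mathcal L$ is an affine subspace and $\pi$ is an affine map. The next proposition serves only to carry our results over to arbitrary lifts, and no novelty is claimed for it. Its proof combines the duality argument of [6], the use of Hahn series as in [4], and an argument of Reznick [11].

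**Proposition 4** *Every lift of $\mathcal P(\mathbf s)$ over a product of half-lines and second order cones of any dimensions uses at least $L(\mathbf s)$ second order cones. The smallest order of a semidefinite cone over which $\mathcal P(\mathbf s)$ has a lift is $L(\mathbf s)+m$.*

**Proof:** Passing to a face, we may assume that $\mathcal L$ meets the interior of $\mathcal K$. For every $\mathbf t>\mathbf 0$ there is $X\in\mathcal K\cap\mathcal L$ with $\pi(X)=(\mathbf t,\mathbf t^{\boldsymbol\lambda})$. By conic duality there are $Z,Z'\in\mathcal K$ such that, whenever $Y\in\mathcal L$ and $\pi(Y)=(\mathbf x,y)$,

$$\langle Z,Y\rangle=\sum_i\lambda_ix_i/t_i-y/\mathbf t^{\boldsymbol\lambda},\qquad\langle Z',Y\rangle=y/\mathbf t^{\boldsymbol\lambda}.$$

Indeed, both functionals have minimum zero on $\mathcal P(\mathbf s)$.

By Tarski's transfer principle, the same holds over the real closed field of Hahn series $\sum_wc_w\mathbf t^w$, with $\mathbf t$ the vector of indeterminates. These series have real coefficients and well-ordered supports in the lexicographically ordered group $\mathbb Q^m$. For real $\xi\in\mathbb R^m_{>0}$, the substitution $\sigma_\xi:\mathbf t^w\mapsto\xi^w\mathbf t^w$ is an order-preserving automorphism fixing $\mathbb R$. Therefore $\sigma_\xi X\in\mathcal K\cap\mathcal L$, and

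$$\langle Z,\sigma_\xi X\rangle=\varphi(\xi):=\sum_i\lambda_i\xi_i-\xi^{\boldsymbol\lambda},\qquad\langle Z',\sigma_\xi X\rangle=\xi^{\boldsymbol\lambda}.\tag{7}$$

A series bounded in absolute value by a real number has no negative exponents. If $q^\top\sigma_\xi p$ is bounded in this sense for every $\xi$, linear independence of the monomials $\xi^w$ shows that the coefficient vectors satisfy

$$q_u^\top p_w=0\quad\text{whenever }u+w<0.\tag{8}$$

The constant term of $q^\top\sigma_\xi p$ is the finite sum $\sum_w(q_{-w}^\top p_w)\xi^w$.

*Second order cones.* The contribution of the $j$-th factor to the first identity in (7) lies between $0$ and $\varphi(\xi)$. Its constant term $f_j(\xi)$ is non-negative, and $\sum_jf_j=\varphi$. For a nonzero contribution, let $a$ and $-c$ be the smallest exponents in the corresponding components $X^j$ and $Z^j$. If $a\ge c$, as is always the case for a half-line, then $f_j$ is a non-negative multiple of a monomial.

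If $a<c$, the leading coefficients of $X^j$ and $Z^j$ are orthogonal vectors of the cone, by (8). Choose orthonormal coordinates in which they lie on the first and second axes, respectively, and the cone is $\{2z_1z_2\ge\|\mathbf z_3\|^2,\ z_1,z_2\ge0\}$. By (8) and the cone inequality, the three parts of $X^j$ have exponents at least $a$, $c$, and $(a+c)/2$. Those of $Z^j$ have exponents at least $-a$, $-c$, and $-(a+c)/2$. Hence

$$f_j=A\xi^a+B\xi^{(a+c)/2}+C\xi^c,\qquad A,C\ge0,$$

and $B<0$ forces $A,C>0$.

Let $\mathcal M$ consist of the exponents that have a negative coefficient in some $f_j$. It contains $\boldsymbol\lambda$. An exponent with a positive coefficient in some $f_j$ lies in $\mathcal E$ or must be cancelled, and so lies in $\mathcal M\cup\mathcal E$. Thus $\mathcal M$ is mediated, and it has at most one point per second order cone.

*Semidefinite cones.* Let the order be $k$. Write $X=PP^\top$, $Z=QQ^\top$, $Z'=Q'Q'^\top$, and $R=(Q,Q')$. By (7), the entries of $R^\top\sigma_\xi P$ are bounded. Taking constant terms shows that $\varphi$ and $\xi^{\boldsymbol\lambda}$ are sums of squares of combinations of monomials with exponents in $W=\{w\mid R_{-w}^\top P_w\ne0\}$. For each $w\in W$, choose a column of $R_{-w}$ and a column of $P_w$ with nonzero product. By (8), the matrix of all products of these columns is triangular, so $|W|\le k$.

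Write $\varphi=\sum_{u,w\in W}G_{uw}\xi^{u+w}$ with $G\succeq0$. Put $W'=\{w\mid G_{ww}>0\}$ and $\mathcal M=(2W'\setminus\mathcal E)\cup\{\boldsymbol\lambda\}$. For $a\in\mathcal M$, the coefficient of $\xi^a$ in $\varphi$ is smaller than the contribution of the diagonal of $G$. So $a=u+w$ for distinct $u,w\in W'$, and $\mathcal M$ is mediated.

It follows that $2W'\subset\operatorname{conv}\mathcal E$. Since each $\mathbf e_i$ lies in $W'+W'$, we get $\mathcal E\subset2W'$. Considering the largest exponent in the sum of squares for $\xi^{\boldsymbol\lambda}$ gives $\boldsymbol\lambda\in2W$. Hence $k\ge|\mathcal M|+m$.

Conversely, take a symmetric matrix indexed by $\mathcal M\cup\mathcal E$ with diagonal $\mathbf v$, with entry $v_a$ in position $(a',a'')$ for $a\in\mathcal M$, and with all other entries free. Its positive semidefiniteness implies (4). The matrix $(\mathbf x^{(a+c)/2})_{a,c}$ attains $y=\mathbf x^{\boldsymbol\lambda}$, a diagonal matrix attains $y=0$, and convexity gives the values in between. ■

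## 3 An addition chain approach to second order cone representations

Representing (1) resembles computing a monomial with few multiplications, a problem studied by Straus [12], Yao [14], and Pippenger [10]. For $b$-bit exponents, $b+(1+o(1))mb/\log(mb)+O(m)$ multiplications suffice [10]. Here only midpoints are available, and (3) requires the maximum of the three contributions, each with its exact constant, in place of their sum.

### 3.1 Representation of geometric means with averaging circuits

An *averaging circuit* starts from the vectors $\mathbf 0,\mathbf e_1,\dots,\mathbf e_m$. Each of its *gates* computes the midpoint of two vectors already available. The zero vector acts as padding, and it can be removed by feeding the output back, as in [8, 15].

**Proposition 5** *If a circuit with $N$ gates computes a positive multiple of $\mathbf s$, then $L(\mathbf s)\le N$.*

**Proof:** The affine map $\mathbf u\mapsto\mathbf u+(1-\sum_iu_i)\boldsymbol\lambda$ fixes $\mathcal E$ and sends both $\mathbf 0$ and the output to $\boldsymbol\lambda$. Let $\mathcal M$ be the set of images of gates that lie outside $\mathcal E$. For $a\in\mathcal M$, take the first nonzero gate with image $a$. If its operands had equal images, both images would be $a$, so both operands would be zero, which is impossible. Hence $\mathcal M$ is mediated. ■

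A *decomposition* of a vector is an expression of it as $\sum_{k=1}^Kc_k\mathbf u_k$, where the $c_k$ are positive integers and the $\mathbf u_k$ are available in a circuit. Its *cost* is the number of gates plus the number $K$ of terms.

**Proposition 6** *Let a positive multiple of $\mathbf s$ have a decomposition of cost $C$ with $K$ terms and coefficients below $2^B$. If the distinct coefficients have $\omega$ binary ones in total, then*

$$L(\mathbf s)\le C+B+O(\omega\log 2K).$$

**Proof:** First, a sum $\sum_{k=1}^n2^{-h_k}\mathbf z_k$ of available vectors, with integers $0\le h_k\le h$ and $\sum_k2^{-h_k}\le1$, takes at most $n+h$ gates. To see this, pair off the vectors with the largest $h_k$, adding $\mathbf 0$ if their number is odd. Replace each pair by its midpoint, lower its $h_k$ by one, and repeat. The inequality is preserved, at most $h$ zeros are added, and one vector remains.

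Now let $h=\lceil\log K\rceil$. Compute $\mathbf z_c=2^{-h}\sum_{k:\,c_k=c}\mathbf u_k$ for all distinct coefficients $c$, using at most $K+\omega h$ gates. The vector $\sum_cc\,\mathbf z_c$ is a sum of $\omega$ terms $2^i\mathbf z_c$ with $0\le i<B$. A positive multiple of it takes at most $\omega+B+\lceil\log\omega\rceil$ further gates, and Proposition 5 applies. ■

### 3.2 Asymptotically optimal representations

We use three constructions. The first is intended for few variables. It employs tables of subset sums, as in [12] and, for $m=2$, in [15]. The gates that perform the binary shifts also perform the additions, which is why a maximum appears in (3).

**Proposition 7** *Let all $s_i<2^b$. For positive integers $P,\tau$ and $G=\max\{P,\lceil mP/\tau\rceil\}$,*

$$L(\mathbf s)\le G\lceil b/P\rceil+G2^{\tau+1}+m(G+P+\tau).$$

**Proof:** Put $D=G+P+\tau$, and compute all $2^{-d}\mathbf e_i$, $1\le d\le D$, with $mD$ gates. A chain of $G$ gates forms a combination of $G+1$ vectors with coefficients $2^{-1},2^{-2},\dots,2^{-G},2^{-G}$. Reserve one coefficient equal to $2^{-P}$, and call the others $2^{-h_1},\dots,2^{-h_G}$.

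Split the pairs $(i,d)$, $1\le i\le m$, $0\le d<P$, into $G$ possibly empty groups of size at most $\tau$. For group $g$, tabulate all subset sums of its vectors $2^{d+h_g-D}\mathbf e_i$. If these vectors are $\mathbf a_1,\dots,\mathbf a_r$, this is done by the recursion

$$\mathbf t_0=\mathbf 0,\qquad\mathbf t_k=\tfrac12\big(\mathbf t_{k-1}+\epsilon_k2^{r-k+1}\mathbf a_k\big),\qquad\epsilon_k\in\{0,1\}.$$

The required multiples of $\mathbf a_k$ are available, and all choices together take fewer than $2^{\tau+1}$ gates.

Write $\mathbf s=\sum_{j=0}^{n-1}2^{jP}\mathbf y_j$, where $n=\lceil b/P\rceil$ and $\mathbf y_j\in\{0,\dots,2^P-1\}^m$. Starting from $\mathbf z_{-1}=\mathbf 0$, compute $\mathbf z_j=2^{-P}\mathbf z_{j-1}+2^{-D}\mathbf y_j$ with one chain of $G$ gates, using one entry of each table. Then $\mathbf z_{n-1}$ is a positive multiple of $\mathbf s$. ■

The second construction adapts the grouping of equal coefficients from [10, 14].

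**Proposition 8** *Let all $s_i<2^b$. For positive integers $\ell,\tau$,*

$$L(\mathbf s)\le b+(1+1/\ell)\,mb/\tau+\ell m+O\big(\ell\tau2^\tau\log(mb)\big).$$

**Proof:** Let $P=\lceil b/(\ell\tau)\rceil$. Write $s_i=\sum_{d=0}^{P-1}2^ds_{id}$, where $s_{id}$ has binary ones only in positions $0,P,\dots,(\ell\tau-1)P$. Then

$$2^{1-P}\mathbf s=\sum_{i,d}s_{id}\,\big(2^{d+1-P}\mathbf e_i\big),$$

and the vectors in parentheses take $m(P-1)\le mb/(\ell\tau)$ gates.

Cut the $\ell\tau$ positions into $\ell$ blocks of $\tau$, and split each $s_{id}$ accordingly. The number of nonzero terms is at most $mP\ell\le mb/\tau+\ell m$, and also at most $mb$. There are at most $\ell2^\tau$ distinct coefficients, each with at most $\tau$ ones. Proposition 6 gives the bound. ■

When the weights are polynomial in $m$, the term $\ell m$ is not negligible. The third construction removes this loss by letting several weights share one coefficient. The sharing is suggested by the universal sets of Alon, Bukh, and Sudakov [1].

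**Proposition 9** *Fix a rational $\beta\ge2$ and $\eta\in(0,1)$. If all $s_i\le m^{\beta-\eta}$, then $L(\mathbf s)\le(\beta+o(1))m$ as $m\to\infty$.*

**Proof:** Call $\beta$ *admissible* if for every $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for large $m$. Every vector of $K\le m$ non-negative integers not exceeding $m^{\beta-\eta}$ has a decomposition of cost at most $\beta K$, with at most $m^{1-\delta}$ distinct coefficients, none exceeding $m^\beta$. By Proposition 6, it suffices to show that every rational $\beta\ge2$ is admissible.

Clearly $1$ is admissible. If $\beta$ is admissible, so is $\beta+1$: divide each entry with remainder by $\lceil m^{\beta-\eta/2}\rceil$, use one term for the multiple of the divisor, and decompose the remainders. This adds at most $m^{1-\eta/2}$ distinct coefficients.

It remains to treat $\beta=2+\theta$ with $0<\theta<1$. Put

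$$j=\lceil1/\theta\rceil\ge2,\qquad\beta'=1+j\theta\in[2,\beta).$$

The number $\beta'$ can be written with the same denominator as $\beta$. By induction on the numerator, we may assume that it is admissible.

Let $(\gamma_1,\dots,\gamma_j)=(1,1,2,\dots,2^{j-2})$. For any $j$ coordinates $k_1,\dots,k_j$, a chain of $j-1$ gates computes $\mathbf z=2^{1-j}\sum_i\gamma_i\mathbf e_{k_i}$. If the entries in these coordinates are $a_1,\dots,a_j$, then for every $x$,

$$\sum_ia_i\mathbf e_{k_i}=2^{j-1}x\,\mathbf z+\sum_i(a_i-\gamma_ix)\,\mathbf e_{k_i}.\tag{9}$$

We will apply (9) so that $x$ is small and the differences $a_i-\gamma_ix$ take few values.

Set $Q=m^{\beta-\eta}$, $X=\lceil m^{\beta'-\eta}\rceil$, and $n=\lceil m^{1-\eta/8}\rceil$. Call an entry *large* if it exceeds $2^jX$. Suppose that the unprocessed large entries take at least $jn$ values. Choose disjoint sets $A_1,\dots,A_j$ of $n$ such entries each, all with different values. Choose a rational $\rho$ with

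$$\frac n{16j}\le\mu:=X(n\rho)^j\le\frac n{8j}.$$

Since $X\ge m^{2-\eta}$, we have $n\rho=o(1)$. Form random sets $U_1,\dots,U_j$ by placing each integer of $[1,Q]$ in each set independently with probability $\rho$. A *star* is a tuple $(x,a_1,\dots,a_j)$ with $x\in\{1,\dots,X\}$, $a_i\in A_i$, and $a_i-\gamma_ix\in U_i$ for all $i$. The expected number of stars is $\mu$.

Condition on a given tuple being a star, and consider the other stars $(x',a'_1,\dots,a'_j)$ that share an entry with it. They are of three kinds.

- Those with $x'=x$ use a new element of $U_i$ wherever $a_i'\ne a_i$. Their expected number is at most $(1+n\rho)^j-1=o(1)$.
- Those with $x'\ne x$ that use a new element of every $U_i$ have expected number at most $jXn^{j-1}\rho^j\le1/8$.
- In the remaining case, $x'\ne x$ and $a'_i-\gamma_ix'=a_i-\gamma_ix$ for some $i$. This leaves at most $jn$ values of $x'$. The shared entry requires a new element, so the expected number is at most $j^2n\rho(1+n\rho)^{j-1}=o(1)$.

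Let $Y$ be the number of stars minus the number of ordered pairs of distinct stars sharing an entry, and let $U=\sum_i|U_i|$. For large $m$ we have $\mathsf EY\ge3\mu/4$ and $\mathsf EU\le j\rho Q$. So some outcome satisfies

$$Y-\frac{\mu U}{4j\rho Q}\ge\frac\mu2.\tag{10}$$

Deleting the stars involved in such pairs leaves at least $Y$ stars with no common entries. Thus $\mu/2\le Y\le n\le16j\mu$, and (10) gives

$$U=O(\rho Q)=O\big((Q/n)(m/X)^{1/j}\big)=O\big(m^{1-7\eta/8+\eta/j}\big)=O\big(m^{1-3\eta/8}\big).$$

Apply (9) to these stars, and repeat with the unprocessed entries. There are $O(m/n)$ rounds, so the differences in (9) take $O(m^{1-\eta/4})$ values altogether. The large entries left at the end take fewer than $jn$ values, and each is kept as a single term.

The entries that are not large and the coefficients $2^{j-1}x$ are at most $2^jX\le m^{\beta'-\eta/2}$, and there are at most $K$ of them. Decompose them using admissibility of $\beta'$, with the vectors $\mathbf z$ in place of the corresponding inputs. A star then costs $(j-1)+j+\beta'=j\beta$, and every entry outside the stars costs at most $\beta$. Hence $\beta$ is admissible. ■

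The three constructions together match the lower bounds of Section 2.

**Theorem 1** *As $b\to\infty$, uniformly for $2\le m\le2^{b-1}$,*

$$\max_{1\le s_1,\dots,s_m<2^b}L(\mathbf s)=(1+o(1))\max\Big\{b,\;2m,\;\frac{mb}{\log(mb)}\Big\}.$$

**Proof:** Denote the left side by $N$, and put $I=mb/\log(mb)$.

Taking $s_1=1$ and $s_2=2^b-1$ in Proposition 1 gives $N\ge b$. Taking distinct odd weights in Proposition 2 gives $N\ge2m-2$. Different vectors $\mathbf s$ with $s_1=1$ have different $\boldsymbol\lambda$, so Proposition 3 gives

$$N\log(64N)\ge(m-1)(b-1).\tag{11}$$

If $N<I$, then $I>b$, so $m>\log b\to\infty$. In this case (11) yields $N\ge(m-1)(b-1)/(\log(mb)+6)=(1-o(1))I$. This proves the lower bound.

For the upper bound, fix an integer $\ell\ge2$ and distinguish three cases.

*Case 1: $m\le\ell^2\log b$.* Use Proposition 7 with $P=\ell$ and $\tau=\lfloor\log b-\log\log b\rfloor$. Here $\tau\sim\log(mb)$ and $G$ is bounded, so

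$$N\le\max\{b,\,mb/\tau\}+b/\ell+o(b).$$

*Case 2: $b\le\ell^2\log m$.* Here $\log m\sim\log(mb)$. Let $\eta=1/\ell$, and let $\beta$ be the least multiple of $1/\ell$ that is at least $\max\{2,\,b/\log m+\eta\}$. Only finitely many values of $\beta$ occur, so Proposition 9 gives

$$N\le\max\{2m,\,mb/\log m\}+2m/\ell+o(m).$$

*Case 3: neither inequality holds.* Then $b\le(\ell^{-2}+o(1))I$ and $\ell m\le(\ell^{-1}+o(1))I$. Proposition 8 with $\tau=\lfloor\log(mb)-4\log\log(mb)\rfloor$ gives $N\le(1+3/\ell+o(1))I$.

In all cases $N\le(1+3/\ell+o(1))\Phi(m,b)$, and $\ell$ is arbitrary. ■

The upper bound is constructive. The circuits of Propositions 7 and 8 are explicit, and an outcome satisfying (10) can be found by the method of conditional expectations. Thus, for each fixed $\varepsilon>0$, a representation with at most $(1+\varepsilon)\Phi(m,b)$ cones can be computed in time polynomial in $m$ and $b$, once $b$ is large enough.

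For a fixed number of factors, the count $\lceil\log S\rceil$ of [8] remains correct up to an additive constant. That constant must grow exponentially with $m$.

**Corollary 1** *If the weights have no common divisor, then*

$$\lceil\log S\rceil\le L(\mathbf s)\le\lceil\log S\rceil+2^{m+1}+m(m+2).$$

*For every $m\ge14$, some such weights satisfy $L(\mathbf s)>\log S+2^{m-10}/m-\log m$.*

**Proof:** The first assertion follows from Proposition 1 and from Proposition 7 with $P=1$, $\tau=m$, and $b=\lceil\log S\rceil$.

For the second, let $b=2^{m-10}\ge m-1$, and let $N$ be the largest value of $L(\mathbf s)$ over weights below $2^b$ with $s_1=1$. Then (11) holds. If $N\le(1+1/m)b$, its left side is at most $(1+1/m)(m-3)b<(m-2)b\le(m-1)(b-1)$, a contradiction. So $N>b+b/m$, while $\log S<b+\log m$. ■

## 4 Computational complexity

We now show that $L(\mathbf s)$ is hard to approximate for individual weight vectors. The starting point is a theorem of Petrank on three-dimensional matching with bounded occurrences. Duplicating one of the three parts puts it in the following form.

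**Proposition 10 ([9])** *There are constants $D\ge4$ and $\delta>0$ for which the following problem is NP-hard. One is given a family of 4-element subsets of a $4n$-element set, in which each element lies in at least one and at most $D$ subsets. Distinguish families with $n$ pairwise disjoint members from families with at most $(1-\delta)n$ pairwise disjoint members.*

Consider the incidence graph of such a family, with $n$ large. Its vertex set $V$ consists of the subsets and the elements, so $|V|=\Theta(n)$. Let $d_u$ be the degree of a vertex $u$.

We encode edges by numbers of the form $y_u+y_v+1$, as Downey, Leong, and Sethi [5] did for addition chains. Mediated graphs may have cycles and must conserve flow, so a different analysis is needed. It is the conservation law (6) that will enforce the covering constraints.

Let $\tau$ be the least integer with $4^{\tau-1}\ge2|V|$, so that $2^\tau=\Theta(\sqrt n)$. Give each vertex $u$ two integers $g_{u1},g_{u2}$, each having twelve odd digits in base $2^\tau$. Fix their leading pairs of digits so that all $2|V|$ pairs are different. The other digits are chosen below. Define the *special* numbers

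$$y_u=g_{u1}+g_{u2},\qquad p_u=y_u+1,\qquad w_{uv}=y_u+y_v+1\quad(uv\text{ an edge}).$$

The *support* of $y_u$ and $p_u$ is $\{u\}$, and that of $w_{uv}$ is $\{u,v\}$.

The *auxiliary* numbers are the odd positive integers below $2^\tau$ and the *prefixes* $\lfloor g_{ui}/2^{j\tau}\rfloor$, $0\le j\le10$. They are distinct odd numbers, and their support is empty. For a special or auxiliary number $x$, let $\chi(x)\in\{0,1\}^V$ be the indicator of its support.

**Proposition 11** *For large $n$, the remaining digits can be chosen in polynomial time so that the following holds. Consider a sum $\sum_i\pm2^{k_i}x_i$ with $k_i\in\mathbb Z$ and at most four terms, in which every $x_i$ is special or auxiliary and at most one term of each sign is auxiliary. If the sum vanishes, then $\sum_i\pm2^{k_i}\chi(x_i)=\mathbf 0$.*

**Proof:** All the numbers are below $2^h$ for some integer $h=O(\log n)$. If two consecutive exponents of a vanishing sum, taken in sorted order, differ by at least $h+2$, then its upper and lower parts vanish separately. So a shortest counterexample can be scaled to have all exponents in $[0,3(h+2)]$. This leaves $O(n^4\log^4n)$ formal sums to exclude.

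Choose the digits independently and uniformly, so that each $g_{ui}$ has $\Theta(n^5)$ possible values. Take a formal sum for which $\sum_i\pm2^{k_i}\chi(x_i)$ is nonzero, say positive, at a vertex $u$. At least one of $g_{u1},g_{u2}$ has no prefix among the negative terms. The sum is strictly increasing in that variable, so it vanishes with probability $O(n^{-5})$.

The expected number of counterexamples among these sums is therefore less than one. Each depends on a bounded number of variables with polynomial range, so the method of conditional expectations finds a suitable choice in polynomial time. ■

Applied to sums of two terms, Proposition 11 shows that all special and auxiliary numbers lie in different classes.

**Theorem 2** *There is a constant $\gamma>0$ such that approximating $L(\mathbf s)$ within a factor $1+\gamma$ is NP-hard when $m$ is part of the input, even if the weights are bounded by a fixed polynomial in $m$. Deciding whether $L(\mathbf s)\le N$ is strongly NP-complete.*

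**Proof:** We construct the weights and show that an exact cover gives equality in Proposition 2. We then show that near-equality gives nearly $n$ disjoint subsets.

*The weights.* Fix a power of two $R\ge2D$. Include $\mu(x)$ copies of each special number $x$, where

$$\mu(w_{uv})=1,\qquad\mu(p_u)=\begin{cases}4,&u\text{ a subset},\\R+1-d_u,&u\text{ an element},\end{cases}\qquad\mu(y_u)=2R-\mu(p_u)-d_u.$$

Thus $\mu(y_u)$ equals $2R-8$ for a subset and $R-1$ for an element.

To define the remaining weights, form a list consisting of all the numbers $2Rg_{ui}$ and of $\sum_u(\mu(p_u)+d_u/2)$ ones. Go through the auxiliary numbers $c$ in decreasing order. If the list has members in the class of $c$, with sum $tc$, let $r$ be the least power of two greater than $t$, and do the following.

1. Include a weight $2^ic$ for every term $2^i$ in the binary expansion of $r-t$.
2. If $c>1$, replace these members of the list by $r(c-c')$ and $rc'$. Here $c'$ is the last digit of $c$ if $c$ is a prefix, and $c'=1$ otherwise.

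Both new members lie in classes of smaller auxiliary numbers. The sum of the list at most doubles for each of the eleven lengths of prefixes and for each of the $\tau$ binary lengths of the other auxiliary numbers. Hence all weights are polynomial in $n$.

The class of a prefix receives exactly one member of the list, and so contributes one weight. The other auxiliary classes contribute $O(2^\tau\log n)$ weights in total. Consequently $m=\Theta(n)$. Let $\nu$ be the number of classes occupied by the weights, and put

$$\Delta=L(\mathbf s)-(m+\nu-2)\ge0.$$

*An exact cover gives $\Delta=0$.* Direct each edge toward its subset if that subset is in the cover, and toward its element otherwise. Start from the decomposition $\mathbf s=\sum_is_i\mathbf e_i$ and use two operations. A *merge* replaces $c\mathbf u+c\mathbf u'$ by $2c\cdot\frac12(\mathbf u+\mathbf u')$ and takes one gate. A *split* replaces $(c+c')\mathbf u$ by $c\mathbf u+c'\mathbf u$ and takes none.

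If the coefficients in the class of $x$ sum to $x$ times a power of two, they can be merged into one term. Indeed, as long as more than one term remains, the smallest coefficient is repeated.

First split $w_{uv}=p_u+y_v$ for each edge directed toward $u$. The coefficients in the class of $p_u$ now sum to $4p_u$, $8p_u$, or $Rp_u$. Merge them, and split the result according to $p_u=y_u+1$. The coefficients in the class of $y_u$ then sum to $(\mu(y_u)+\mu(p_u)+d_u)y_u=2Ry_u$. Merge them, and split according to $y_u=g_{u1}+g_{u2}$.

The terms produced so far have the same sum in each class as the initial list. We can therefore merge and split the auxiliary classes as in steps 1 and 2, ending with a single term in the class of $1$. There were $m$ terms at the start and $\nu-1$ splits, so there were $m+\nu-2$ merges. Proposition 5 gives $\Delta=0$.

*Most classes contain a single tree.* Now let the family be arbitrary, and take a minimum mediated set with its flows. Call a class *tight* if it contains a weight, does not contain the node $\boldsymbol\lambda$, and the sum of $\kappa$ over its nodes is $1$. A tight class has exactly one root, and this root has two entering arcs.

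By (5), the sum of $\kappa$ over all nodes is $\nu+\Delta$, and every class containing a node contributes at least $1$. Hence at most $\Delta$ classes contain a node but no weight, and at least $\nu-\Delta-1$ classes are tight. The sum of $\kappa$ over the classes that are not tight is at most $2\Delta+1$, so at most $4\Delta+2$ arcs enter their roots.

*Most exit arcs have the intended form.* Consider an exit arc from the class of a special number $x$ to the root of a tight class. Let $x'$ be the special or auxiliary number in that class. If the arc has flow $2^ix$ and the root has flow $2^{i+k}x'$, then the other arc entering the root, which we call its *partner*, has flow $2^i(2^kx'-x)>0$.

Call such an exit arc *regular* if $k=0$ and $(x,x')$ has one of the forms

$$(y_u,p_u),\qquad(y_u,w_{uv}),\qquad(p_u,w_{uv}),\tag{12}$$

and *irregular* otherwise. Since $2^kx'>x$, the arc is regular exactly when the vector $\mathbf q=2^k\chi(x')-\chi(x)$ vanishes on the support of $x$.

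We claim that the class of the partner of an irregular arc contains no weight. Otherwise $x+2^jx''=2^kx'$ for some integer $j$ and some special or auxiliary $x''$. Proposition 11 then gives

$$\chi(x)+2^j\chi(x'')=2^k\chi(x').$$

The right side is constant on its support, so the supports of $x$ and $x''$ are disjoint or equal. If they are disjoint, then $\mathbf q=2^j\chi(x'')$ vanishes on the support of $x$, and the arc is regular. If they are equal, then $j=0$ and $k=1$. The three integers have the same support and so differ by at most $1$, whence $x+x''=2x'$ forces $x=x'=x''$. Both arcs entering the only root of this class then come from the class itself, making it unreachable from $\boldsymbol\lambda$. This proves the claim.

The partners of irregular arcs thus occupy at most $\Delta$ classes. If two such partners have the same class, we obtain a relation

$$2^kx'-x=2^j(2^lz'-z)$$

with $x$ and $z$ special. By Proposition 11, the corresponding vectors $\mathbf q$ are proportional. Their common support has at most four vertices, and by irregularity it meets the supports of both $x$ and $z$. Each vertex lies in the supports of at most $D+2$ special numbers. Hence irregular arcs start in the classes of at most $4(D+2)\Delta$ special numbers.

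Call a special number *good* if its class is tight and all exit arcs starting in it end in tight classes and are regular. Call a vertex *clean* if all special numbers whose support contains it are good. We have shown that all but $O(\Delta+1)$ vertices are clean.

*Recovering disjoint subsets.* For a good number $x$, write the flow of its root as $r(x)x$, where $r(x)$ is a power of two. By (12), no exit arc starts in the class of a good $w_{uv}$. So (6) gives $r(w_{uv})=1$.

Say that such an edge *points to* $u$ if an arc entering this root has flow $p_u$. There is at most one such arc, because $2p_u\ne w_{uv}$. An edge cannot point to both ends, because $p_u+p_v\ne w_{uv}$. For a clean vertex $u$, (6) therefore reads

$$r(p_u)=\mu(p_u)+\#\{\text{edges pointing to }u\}.$$

The left side is a power of two. For a clean subset, it follows that either none or all four of its edges point to it. For a clean element $v$, it follows that $r(p_v)=R$ and that exactly $d_v-1$ edges point to $v$.

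Now apply (6) to $y_v$ for a clean element $v$. Here $\mu(y_v)=R-1$ is odd, $r(y_v)$ is even, and an exit arc to the class of $p_v$ has flow $Ry_v$. So some exit arc of flow $y_v$ enters the root of some $w_{uv}$. Its partner has flow $p_u$, and thus this edge points to the subset $u$.

Select the clean subsets whose four elements are clean and whose four edges point to the subset. They are pairwise disjoint, since only one edge at a clean element fails to point to that element. They cover every element for which all vertices within distance two are clean. As the degrees are bounded, at least $n-O(\Delta+1)$ subsets are selected.

*Conclusion.* In the first case of Proposition 10, $L(\mathbf s)=m+\nu-2=O(n)$. In the second case, $L(\mathbf s)\ge m+\nu-2+\Omega(n)$. This proves the hardness assertions.

For membership in NP, a minimum mediated set has polynomial cardinality by (2). Its coordinates are absorption probabilities, which solve a nonsingular linear system with bounded integer coefficients. The set itself is therefore a certificate of polynomial length. ■

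By Proposition 4, Theorems 1 and 2 remain true if second order cones of any dimension, arbitrary real coefficients, and any number of linear constraints are allowed. They also apply to linear matrix inequalities.

**Corollary 2** *For weights below $2^b$, the worst-case value of the smallest order of a semidefinite lift of $\mathcal P(\mathbf s)$ is $m+(1+o(1))\Phi(m,b)$ as $b\to\infty$, uniformly for $2\le m\le2^{b-1}$. When $m$ is part of the input, this order is NP-hard to approximate within some constant factor greater than 1.*

**Proof:** The order equals $L(\mathbf s)+m$, and $m=O(n)$ in the proof of Theorem 2. ■

The results above leave open the complexity of computing $L(\mathbf s)$ exactly for fixed $m\ge3$. They also leave a gap of order $m$ between the two bounds on the additive constant in Corollary 1.

## References

[1] Alon, N., Bukh, B., and Sudakov, B. (2009) "Discrete Kakeya-type problems and small bases," *Israel Journal of Mathematics*, **174**, 285–301.

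[2] Blanco, V. and Martínez-Antón, M. (2024) "On minimal extended representations of generalized power cones," *SIAM Journal on Optimization*, **34**; arXiv:2311.10470.

[3] Blanco, V. and Martínez-Antón, M. (2025) "Optimal mediated graphs: The role of combinatorics in conic optimization," arXiv:2502.03288.

[4] Bodirsky, M., Kummer, M., and Thom, A. (2022) "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

[5] Downey, P., Leong, B., and Sethi, R. (1981) "Computing sequences with addition chains," *SIAM Journal on Computing*, **10** (3), 638–646.

[6] Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013) "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, **38** (2), 248–264.

[7] Kian, R., Berk, E., and Gürler, Ü. (2019) "Minimal conic quadratic reformulations and an optimization model," *Operations Research Letters*, **47** (6), 489–493.

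[8] Morenko, Y., Vinel, A., Yu, Z., and Krokhmal, P. (2013) "On p-norm linear discrimination," *European Journal of Operational Research*, **231** (3), 784–789.

[9] Petrank, E. (1994) "The hardness of approximation: Gap location," *Computational Complexity*, **4** (2), 133–157.

[10] Pippenger, N. (1980) "On the evaluation of powers and monomials," *SIAM Journal on Computing*, **9** (2), 230–250.

[11] Reznick, B. (1989) "Forms derived from the arithmetic-geometric inequality," *Mathematische Annalen*, **283** (3), 431–464.

[12] Straus, E. G. (1964) "Addition chains of vectors (Problem 5125)," *American Mathematical Monthly*, **71**, 806–808.

[13] Wang, J. (2024) "Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation," *SIAM Journal on Optimization*, **34**; arXiv:2206.05924.

[14] Yao, A. C. (1976) "On the evaluation of powers," *SIAM Journal on Computing*, **5** (1), 100–103.

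[15] Zhou, H., Chen, H.-L., and Bruck, J. (2012) "Synthesis of stochastic flow networks," arXiv:1209.0724.
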